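# Semiparametric Generalized Linear Bandits without Initialization or Arm Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric generalized linear bandit (SGLB), an adversary adds a hidden common shift to the linear scores of all arms before a nonlinear link is applied. The existing guarantee needs a known lower bound on the slope of the link during initialization. It pays a polynomial in the inverse of that bound, and its algorithm enumerates the arms. We remove these requirements. Our algorithm, Sketch-and-Resolve for Semiparametric GLBs (`SR-SGLB`), has total regret $\tilde{\mathcal O}(\sqrt{dT\min\{d,\log K\}})$ for $K$ arms in dimension $d$, with no initialization term and no lower bound on the slope. It accesses the arms only through linear optimization, and it runs in polynomial time for any fixed score range. The link may be unknown and may change adversarially in every round. The main idea is that regressing powers of the observed reward gaps on the features confines the parameter to a subspace of polylogarithmic dimension. The constant in our bound is exponential in the score range, and we prove that this is unavoidable for the logistic link.

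## 1 Introduction

Generalized linear bandits model the mean reward of a feature vector $x$ as $\mu(x^\top\theta^\star)$ (Filippi et al., 2010). Anonymous (2026) introduced a semiparametric version with mean $\mu(\nu_t+x^\top\theta^\star)$, where $\nu_t$ is unobserved and adversarial. With its improved initializer, that paper's algorithm `LE-SGLB` has regret

$$\tilde{\mathcal O}\Big(\min\{\kappa_{\rm init}^2K\sqrt d,\ \kappa_{\rm init}^4d^{9/2}\}+\sqrt{dT\min\{d,\log K\}}+d\min\{d,\log K\}\Big).$$

Here $1/\kappa_{\rm init}$ is a known lower bound on $\mu'$ during initialization.

This leaves two difficulties. First, the adversary controls the slope. For the logistic link, $\kappa_{\rm init}$ is exponential in the size of the early shifts, so unrestricted shifts are not covered. Second, the algorithm scans the arm list. Yet the bound is shown to be tight at $K=2^d$, and natural arm sets such as matchings and spanning trees are exponentially large.

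Both difficulties arise from localization. `LE-SGLB` discards arms until the link is almost linear on those that remain. Certifying this uses the slope bound. It also destroys the structure that makes optimization easy: a matching algorithm does not optimize over the matchings that have survived elimination. We therefore ask:

*Can the optimal rate be the entire regret of an SGLB, with no curvature assumption, in polynomial time?*

We show that it can, by inverting the link instead of linearizing it. Our contributions are the following.

- **Regret with no initialization term.** `SR-SGLB` has regret $\tilde{\mathcal O}(\sqrt{dT\min\{d,\log K\}})$ (Theorem 1). This covers the model of Anonymous (2026) without its initialization assumption (Proposition 1), as well as unknown links that change in every round.
- **Polynomial time on implicit arm sets.** The same algorithm needs only a linear optimization oracle. To our knowledge, it is the first SGLB algorithm with this property.
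- **The price of unrestricted shifts.** For logistic SGLBs with $\|\theta^\star\|_2\le S$, our bound carries a factor $e^{\mathcal O(S)}$. We show that a factor $e^{\Omega(S)}$ is necessary (Theorem 2).

## 2 Related Work

**Semiparametric bandits.** Additive baselines were studied by Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim et al. (2025). From Anonymous (2026) we take the signed pairwise comparison, the principle that a flat link slows learning and regret equally, and the symmetric shift used in the lower bound. Lattimore (2021) gave a nonconstructive $\tilde{\mathcal O}(d\sqrt T)$ bound for adversarial convex ridge losses on convex bodies. Single-index bandits (Kang et al., 2026; Ma & Cai, 2026) have fixed unknown links and randomly drawn features.

**Large action sets.** We use barycentric spanners (Awerbuch & Kleinberg, 2008) and designs that control a Gaussian width (Katz-Samuels et al., 2020; Wagenmaker et al., 2021). These works assume linear rewards. If the weights themselves are adversarial, a nonlinear link can make combinatorial bandits exponentially hard (Chen et al., 2021). Cohen-Addad et al. (2025) optimize over any set family with polynomially many exact comparisons, and give efficient algorithms for particular families. Their subspace learning and the geometric initializer of Anonymous (2026) both exploit tied or nearly tied arms, as does our Lemma D.2.

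**Statistical tools.** Regressing powers of a response on the features is a known method of dimension reduction (Yin & Cook, 2002), usually justified by symmetry of the feature distribution. We use analyticity of the inverse link instead. Unbiased estimation of a polynomial approximation goes back at least to Lepski et al. (1999). Our dyadic tests follow Daniely et al. (2015), and our determinant argument follows Russo & Van Roy (2013).

## 3 Problem Setting

**Arms.** The arm set $\mathcal X\subset\mathbb R^d$ has at most $K$ elements. It is given by an oracle $\mathrm{LO}(v)\in\arg\max_{x\in\mathcal X}v^\top x$. We write
$$\Delta_v(x)=\max_{y\in\mathcal X}v^\top(y-x),\qquad \Delta=\Delta_{\theta^\star}.$$
Let $I$ be the smallest interval containing all scores $x^\top\theta^\star$, and let $W>0$ be its unknown length.

**Protocol.** In round $t$, the learner announces a sampling rule and the adversary chooses a link $\mu_t:I\to\mathbb R$. Let $\mathcal G_t$ contain everything up to this point. The learner then draws $X_t$ and observes $Y_t$. Given $\mathcal G_t$ and the learner's draws, $Y_t$ has mean $\mu_t(X_t^\top\theta^\star)$. With $x^\star=\mathrm{LO}(\theta^\star)$,
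$$\mathbf{Regret}(T)=\sum_{t=1}^T\big[\mu_t(x^{\star\top}\theta^\star)-\mu_t(X_t^\top\theta^\star)\big].$$

**Assumption 1 (Tails).** Under the same conditioning, $\mathbb E e^{|Y_t|}\le2$.

**Assumption 2 (Self-concordance of all orders).** Each $\mu_t$ is smooth and nondecreasing. For a known $R\ge1$,
$$|\mu_t^{(j+1)}(s)|\le j!\,(R/W)^j\,\mu_t'(s)\qquad(j\ge1,\ s\in I).$$

Assumption 1 gives $|\mu_t|\le1$. Assumption 2 allows arbitrarily small slopes, and even constant links. It is preserved under adding links and under rescaling the scores. With $\Lambda=e^R$, it implies
$$\mu_t'(s)\le\Lambda\,\mu_t'(s')\qquad(s,s'\in I).\tag{1}$$

For exponential families, ordinary self-concordance already implies Assumption 2.

**Proposition 1 (SGLBs are covered).** *Let $Y_t$ follow a canonical exponential family with mean function $\mu$ and natural parameter $\nu_t+X_t^\top\theta^\star$, where all $|x^\top\theta^\star|\le S$. Suppose that $|\mu''|\le R_0\mu'$ on $\mathbb R$, and that $|\mu|\le M_\mu$ and $\mu'\le L_\mu$ on each $\nu_t+[-S,S]$. After dividing rewards by a constant of order $M_\mu+R_0+\sqrt{L_\mu}$, Assumptions 1 and 2 hold with $R=\mathcal O(1+S(R_0+\sqrt{L_\mu}))$.*

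These hypotheses follow from Assumptions 1–3 of Anonymous (2026). For the logistic link they allow every shift sequence.

**Computation.** We count arithmetic operations, random draws, oracle calls and linear programs of polynomial size as steps. We use the following result of Awerbuch & Kleinberg (2008). Given linear optimization over a compact set spanning an $r$-dimensional space, one can find in polynomial time a *spanner*: $r$ elements such that every element of the set is a combination of them with coefficients in $[-2,2]$.

After passing to the affine hull and changing coordinates, we may therefore assume
$$\{0,e_1,\dots,e_d\}\subset\mathcal X\subset[-2,2]^d .$$

## 4 Sketch-and-Resolve for Semiparametric GLBs

Fix a failure probability $\delta$ and a sufficiently large absolute constant $c_0$. Set
$$\ell=\ln(10dT/\delta),\qquad D=\min\{d,\ln 2K\},\qquad k=\lceil(\Lambda\ell)^{c_0}\rceil,$$
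$$n=dk^{10},\qquad B=k^{22}\sqrt{dDT},\qquad \bar W=\frac{B}{k^2\sqrt T}.$$
The exponents are chosen for ease of checking. We assume $T\ge nk^2$, since otherwise every policy has regret at most $2k^6\sqrt{dT}$.

The algorithm maintains a *gap model* $(c,\varepsilon)$, with $c\in\mathbb R^d$ and $\varepsilon>0$. Define
$$x_0=\mathrm{LO}(c),\qquad b_x=\Delta_c(x)+\varepsilon,\qquad \omega_x=\Delta(x)+\varepsilon,\qquad \xi_x=\frac{x_0-x}{b_x}.$$
The model is *accurate* if $k^{-2}\le b_x/\omega_x\le k^2$ for all $x\in\mathcal X$. Each phase turns an accurate model into an accurate model at level $\varepsilon/2$.

**Algorithm 1** (`SR-SGLB`)

1. Find a clock pair (Subsection 4.3). Set $(c,\varepsilon)\leftarrow(0,\bar W)$.
2. While $\varepsilon\ge\bar W/T$:
   - **Sketch:** compute a design, run a timed survey of it, and form the subspace $V$.
   - **Resolve:** find a new vector $\hat c\in V$.
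   - Set $(c,\varepsilon)\leftarrow(\hat c,\varepsilon/2)$.
3. Play $\mathrm{LO}(c)$ in all remaining rounds.

Sampling stops at time $T$. If a design exceeds $dk$ arms, or Resolve makes $k^9$ additions or has no candidate, the algorithm plays an arbitrary arm thereafter. With high probability this never happens.

### 4.1 Surveys

A *counter* has an ordered pair of arms $(x,y)$ and a selection probability $p$. When it is selected, the learner draws a uniform sign $\chi_t$, plays $x$ if $\chi_t=1$ and $y$ otherwise, and adds $2\chi_tY_t$ to the counter. The conditional mean increment is
$$p\,[\mu_t(x^\top\theta^\star)-\mu_t(y^\top\theta^\star)].$$
At most one counter is selected per round. If none is, the learner plays $x_0$.

A *survey* of a list $\mathcal L\subset\mathcal X$ uses $k$ fresh counters $U_{x,1},\dots,U_{x,k}$ for each $x\in\mathcal L$. Each has pair $(x_0,x)$ and probability $\varepsilon/(nkb_x)$. Our lists have at most $n/2$ arms, so these probabilities sum to at most $1/2$.

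### 4.2 Sketch

**Design.** Start from $\mathcal L=\{0,e_1,\dots,e_d\}$, and let $A=\sum_{x\in\mathcal L}\xi_x\xi_x^\top$. Draw $G\sim N(0,A^{-1})$ and compute the two arms $\mathrm{LO}(c\pm G/(3\sqrt D))$. If one of them satisfies $\|\xi_x\|_{A^{-1}}>1$, append it and update $A$. Stop after $k$ consecutive draws add nothing. The least-squares map of the design is
$$\mathsf{LS}(y)=A^{-1}\sum_{x\in\mathcal L}\xi_xy_x .$$

**Subspace.** From a survey of the design, form
$$V=\operatorname{span}\Bigg\{\mathsf{LS}\Bigg(\Big(\frac1{b_x}\sum_{F\subset[k],\,|F|=j}\ \prod_{i\in F}b_xU_{x,i}\Big)_{x\in\mathcal L}\Bigg):1\le j\le k\Bigg\}.\tag{2}$$
The inner sums are elementary symmetric polynomials, so they can be computed in polynomial time.

### 4.3 The clock

The number of rounds does not reveal how much has been learned, because the slopes may vanish. We measure progress by the reward difference accumulated on one fixed pair.

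**Finding the pair.** Start a survey of the design for $c=0$. Since all $b_x$ equal $\varepsilon$, the design, the survey and $V$ do not depend on $\varepsilon$.

At the start of each dyadic time interval $(i2^j,(i+1)2^j]$ with $2^j\le T$, compute $V$ from all survey data so far. Compute a spanner of the orthogonal projection of $\{x_0-x:x\in\mathcal X\}$ onto $V$. For each of the at most $k$ arms $y$ obtained, run a *test counter* with pair $(x_0,y)$ and probability $k^{-2}$ during that interval.

Stop when some test counter reaches $2k\sqrt T$ in absolute value. Its pair, ordered so that the counter is positive, is the *clock*.

**Timed surveys.** A timed survey has one additional counter, for the clock, with probability $\varepsilon/(2\bar W)$. It ends when that counter reaches $k^2\sqrt T/2$, and it reports
$$\hat u_x=nkb_xU_{x,1}/B .$$

### 4.4 Resolve

Start from $\mathcal L=\{x_0,0,e_1,\dots,e_d\}$ and repeat the following.

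**(i) Measure.** Run a timed survey of $\mathcal L$, and let $x_1$ minimize $\hat u_x$. Put $z_x=x_1-x$ for all arms. For $x,y\in\mathcal L$, put
$$u_x=\hat u_x-\hat u_{x_1},\qquad t_x=u_x+\varepsilon,\qquad \rho(x,y)=|u_x-u_y|+k^{-8}(t_x+t_y).$$
Define two polytopes, with constraints over all $x,y\in\mathcal L$:
$$\mathcal C=\Big\{\theta\in V:\ \theta^\top z_x\ge\frac{t_x}{4\Lambda}-\varepsilon,\ \ |\theta^\top(x-y)|\le2\Lambda\rho(x,y)\Big\},$$
$$\mathcal B=\big\{v\in V:\ |v^\top z_x|\le t_x,\ \ |v^\top(x-y)|\le k^2\rho(x,y)\big\}.$$

**(ii) Guess the inverse link.** Let $P_j$ be the Chebyshev polynomials of $[0,\max_xu_x]$, and let $H=\Lambda^{\mathcal O(1)}$ be the constant of Lemma A.1. A *guess* is a polynomial
$$\tilde h(u)=u\sum_{0\le j<\lceil4H\ln k\rceil}\tilde a_jP_j(u),\qquad \tilde a_j\in k^{-4}\mathbb Z\cap[-k,k].$$
If all $u_x$ vanish, use only the zero guess. For each guess, use a linear program to find a *candidate* $\hat c\in\mathcal C$ with $|\hat c^\top z_x-\tilde h(u_x)|\le k^{-2}t_x$ on $\mathcal L$, if one exists.

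**(iii) Probe.** Compute a spanner $(v_j)$ of $\mathcal B$, taking $v_1=0$ if $V=\{0\}$. For every candidate and every $j$, call the oracle on the *probes* $\theta=\hat c\pm v_j/(8\Lambda)$. If some answer $y$ has $\theta^\top z_y<-2\varepsilon$, append one such $y$ to $\mathcal L$ and return to (i). Otherwise output any candidate.

## 5 Main Results

### 5.1 Regret upper bound for SR-SGLB

**Theorem 1 (Regret and running time).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathbf{Regret}(T)\le\Big(e^R\ln\frac{10dT}{\delta}\Big)^{\mathcal O(1)}\sqrt{dT\min\{d,\ln 2K\}}.$$
*It takes at most $C(R)\cdot\mathrm{poly}(d,T,1/\delta)$ steps. The exponent and the degree of the polynomial are absolute constants.*

**Discussion of Theorem 1.** For fixed $R$, the entire regret has the order of the leading term of `LE-SGLB`. For $K=2^d$, it matches the $\Omega(d\sqrt T)$ lower bound of Anonymous (2026) up to logarithms. For matchings or spanning trees with at most $m$ of $d$ edges, it gives regret $\tilde{\mathcal O}(\sqrt{dmT})$ in polynomial time.

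The power of the logarithm is large, and $C(R)$ is doubly exponential in $R$. We make no claim of practical efficiency. The leading term of `LE-SGLB` has no factor $e^{\mathcal O(R)}$, so that bound can be smaller when its initialization assumption holds.

**Proof sketch of Theorem 1.**

1. *Clock.* Every timed survey costs regret $\tilde{\mathcal O}(\sqrt{dDT})$, whatever the slopes. Its accumulated link, once normalized, has slopes of constant order (Appendix C).
2. *Sketch.* The inverse of the accumulated link is analytic, so a polynomial of degree $k$ approximates it with negligible error. The corresponding combination of the vectors in (2) approximates $\theta^\star$ on every arm (Appendices A and B).
3. *Resolve.* The coefficients of that combination are unknown. In dimension $k$, however, it suffices to guess the inverse link to accuracy $1/\mathrm{poly}(k)$, and there are few such guesses. Each round of probes either certifies a new model or finds an informative arm (Appendix D).

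Appendix E combines these steps.

### 5.2 A lower bound without initialization curvature

**Theorem 2 (Lower bound).** *Let $S\ge1$ and $e^Sd^2\le T\le\frac12e^{d/16}$. For every policy, there is a logistic SGLB on $\mathcal X=\{\pm d^{-1/2}\}^d$, with $\|\theta^\star\|_2=S$ and a deterministic shift sequence, such that*
$$\mathbb E[\mathbf{Regret}(T)]\ge\frac{e^{S/2}}{4000\,S}\,d\sqrt T .$$

**Discussion of Theorem 2.** The proof is in Appendix F. Proposition 1 gives $R=\mathcal O(S)$ for the logistic link. In this range of $T$, the minimax regret under unrestricted shifts is therefore $e^{\Theta(S)}d\sqrt T$, up to logarithms.

## 6 Conclusion

For a bounded score range, a hidden shift inside the link costs only logarithmic factors over the worst-case linear-bandit rate. This holds without a slope bound, without knowledge of the link, and with only oracle access to the arms. It remains open whether the same guarantee holds for links outside exponential families that satisfy only the case $j=1$ of Assumption 2.

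# Appendix

**Conventions.** We write $a\lesssim b$ if $a\le(\Lambda\ell)^Cb$ for an absolute constant $C$ that does not depend on $c_0$. Finitely many such constants occur. We choose $c_0$ last, so large that every such factor, and also $\ln k$, is at most $k^{1/10}$.

In a survey, $\phi$ denotes the sum of the links $\mu_t$ used so far. A function $\Phi$ on $I$ is *normalized* if it satisfies Assumption 2 and $1/(2\Lambda)\le\Phi'\le2\Lambda$. We also write
$$s_x=\theta^{\star\top}(x_0-x),\qquad \|v\|_b=\max_{x\in\mathcal X}|v^\top\xi_x| .$$

## A Analytic Links

**Proof of Proposition 1.** Fix a natural parameter $z\in\nu_t+[-S,S]$. Put $v=\mu'(z)$, $Z=Y-\mu(z)$ and $r=1/(2R_0+4\sqrt{L_\mu})$, so that $vr^2\le1/16$.

Self-concordance gives $\mu'\le e^{1/2}v$ on $[z-r,z+r]$. Taylor's formula for the log-partition function then gives $\ln\mathbb Ee^{\pm rZ}\le vr^2$. For complex $|w|\le r$,
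$$|\mathbb Ee^{wZ}-1|\le\mathbb E\big[e^{r|Z|}-1-r|Z|\big]\le2(\mathbb E\cosh rZ-1)\le4vr^2\le\tfrac14 .$$
Thus $\ln\mathbb Ee^{wZ}$ is analytic on this disc and is bounded by $8vr^2$. Its derivative of order $j+2$ at zero is $\mu^{(j+1)}(z)$. Cauchy's estimate gives
$$|\mu^{(j+1)}(z)|\le8(j+2)!\,vr^{-j}\le j!\,(48/r)^jv\qquad(j\ge1).$$
Since $W\le2S$, Assumption 2 holds with $R=\max\{1,96S/r\}$.

Finally, $\mathbb Ee^{r|Y|}\le2e^{rM_\mu+1/16}$. By Jensen's inequality, $Y/(2/r+2M_\mu)$ satisfies Assumption 1. ∎

**Lemma A.1 (Inverse link).** *Let $\Phi$ be normalized and let $s_0\in I$. Define $\psi(s)=\Phi(s_0)-\Phi(s_0-s)$ on $s_0-I$. Let $J$ be its range and $h=\psi^{-1}$. There is a constant $H=\Lambda^{\mathcal O(1)}$, depending only on $R$, with the following properties.*

*(a) The function $h$ extends to the interval $J'$ of points within $W/H$ of $J$, with $|h'|\le4\Lambda$. On any nondegenerate subinterval of $J'$, the Chebyshev coefficients of $h(u)/u$ satisfy $|a_j|\le8\Lambda e^{-j/H}$.*

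*(b) There is a polynomial $p$ of degree at most $k$, with $p(0)=0$, such that $|p(u)-h(u)|\lesssim e^{-k/H}|u|$ on $J$. For every $r\ge1$, the supremum norm plus the total variation of $p^{(r)}/r!$ on $J$ is at most $W(H/W)^r$.*

*Proof.* By Assumption 2, $\psi$ extends analytically to the disc of radius $W/(3R)$ around any point $s$ of its domain. On this disc,
$$|\psi'-\psi'(s)|\le\psi'(s)\sum_{j\ge1}3^{-j}=\psi'(s)/2 .$$
So $\psi$ is injective there. Its image contains the disc around $\psi(s)$ of radius $2r_0$, where $r_0=W/(24R\Lambda)$. The local inverses extend $h$ to the complex $2r_0$-neighborhood of $J$, with $|h'|\le4\Lambda$. This neighborhood is convex and $h(0)=0$, so $|h(u)/u|\le4\Lambda$ on it.

Consider an interval within distance $r_0$ of $J$. Its half-length is at most $2\Lambda W$. With $H_0=100\Lambda^3$, its Bernstein ellipse of parameter $e^{1/H_0}$ lies in the neighborhood above. Bernstein's theorem states that an analytic function bounded by $M$ in the ellipse of parameter $\varrho$ has Chebyshev coefficients at most $2M\varrho^{-j}$. This proves (a) for any $H\ge H_0$.

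For (b), use the Chebyshev expansion on $J$ and set $p(u)=u\sum_{j<k}a_jP_j(u)$. Summing the tail gives the approximation bound.

In the ellipse of parameter $e^{1/(2H_0)}$ we have $|P_j|\le e^{j/(2H_0)}$, and hence $|p|\le\Lambda^{\mathcal O(1)}W$. Since $|J|\ge W/(2\Lambda)$, this ellipse contains a neighborhood of $J$ of radius $W/\Lambda^{\mathcal O(1)}$. Cauchy's estimates for $p^{(r)}$ and $p^{(r+1)}$ give the last claim after enlarging $H$. ∎

## B Analysis of the Sketch

**Lemma B.1 (Design).** *Let the model be accurate and $W\le T\varepsilon$. The design has fewer than $dk$ arms. With probability at least $1-dk(2/3)^k$,*
$$\|\mathsf{LS}(y)\|_b\le5\sqrt D\,\|y\|_2\ \text{ for all }y,\qquad \mathbb E_{g\sim N(0,\mathrm{Id})}\|\mathsf{LS}(g)\|_b\le8\sqrt D.\tag{3}$$

*Proof.* We have $\varepsilon\le b_x\le k^2(1+T)\varepsilon$ and $\|\xi_x\|_2^2\le16d/\varepsilon^2$. Initially $A\succeq\mathrm{Id}/(2d\max_xb_x^2)$. Each addition at least doubles $\det A$. After $j$ additions,
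$$2^j\le\big(1+32jd^2k^4(1+T)^2\big)^d ,$$
which fails for $j=\lceil dk/2\rceil$. This bounds the size.

With probability at least $8/9$, we have $|G^\top\xi_x|\le3\sqrt D\|\xi_x\|_{A^{-1}}$ for all arms. If $D=d$, this follows from Markov's inequality for $\|G\|_A^2$. Otherwise it follows from a union bound.

The condition $\pm G^\top\xi_x>3\sqrt D$ is equivalent to $(c\mp G/(3\sqrt D))^\top(x-x_0)>\varepsilon$. So the oracle finds such an arm whenever $\|G\|_b>3\sqrt D$. If $\Pr(\|G\|_b\le3\sqrt D)<1/2$, each draw therefore adds an arm with probability above $1/3$. With the stated probability, the final design satisfies $\Pr(\|G\|_b\le3\sqrt D)\ge1/2$.

Each $G^\top\xi_x$ then has standard deviation $\|\xi_x\|_{A^{-1}}\le5\sqrt D$. Since $\|\mathsf{LS}(y)\|_A\le\|y\|_2$, the first bound follows. By the Gaussian Poincaré inequality, $\|G\|_b$ has standard deviation at most $5\sqrt D$. Its mean exceeds its median by at most this amount. As $\mathsf{LS}(g)$ has the law of $G$, the second bound follows. ∎

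We use Talagrand's comparison theorem (Talagrand, 2014, Theorems 2.2.27 and 2.4.1; Vershynin, 2018, Section 8.6). Suppose that $\Pr(|\lambda^\top N|>u\|\lambda\|_2)\le2e^{-u^2/\sigma^2}$ for all $\lambda$ and all $u>0$. Then, for a bounded symmetric set $\mathcal D$, with probability at least $1-2e^{-u^2}$,
$$\sup_{\lambda\in\mathcal D}\lambda^\top N\le C\sigma\Big(\mathbb E\sup_{\lambda\in\mathcal D}\lambda^\top g+u\sup_{\lambda\in\mathcal D}\|\lambda\|_2\Big),\tag{4}$$
where $C$ is absolute.

Let $C_{t,i}$ be the increment of counter $i$ in round $t$, and let $m_{t,i}=\mathbb E[C_{t,i}\mid\mathcal G_t]$. Both are zero when the counter is inactive. Probabilities below are conditional on the history at the time the counters are created.

**Lemma B.2 (Weighted noise).** *Take disjoint groups of counters, indexed by $x\in\mathcal L$. Suppose each group has total probability at most $v/T$, where $v\ge k^2$. For $\mathcal G_t$-measurable weights $w_{t,i}\in[-1,1]$, let $N_x$ be the running sum of $w_{t,i}(C_{t,i}-m_{t,i})$ over group $x$. Except with probability $\mathcal O(T|\mathcal L|e^{-k})$, at all times*
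$$\|N\|_\infty\le k\sqrt v ,$$
*and, if $\mathcal L$ is a design satisfying (3), also $\|\mathsf{LS}(N)\|_b\le k\sqrt{vD}$.*

*Proof.* Let $\|\lambda\|_\infty\le1/4$ and $Q=\sum_x\lambda_x\sum_{i\in\text{group }x}w_{t,i}C_{t,i}$. Assumption 1 gives $\mathbb E[Y^2e^{|Y|/2}]\le4.4$. Since $e^Q\le1+Q+Q^2e^{|Q|}/2$ and at most one counter is selected,
$$\mathbb E\big[e^{Q-\mathbb E[Q\mid\mathcal G_t]}\mid\mathcal G_t\big]\le e^{9v\|\lambda\|_2^2/T}.$$
At any fixed time, therefore, $\mathbb Ee^{\lambda^\top N}\le e^{9v\|\lambda\|_2^2}$. Taking one coordinate of $\lambda$ equal to $\pm v^{-1/2}$ gives $\Pr(|N_x|>k\sqrt v)\le2e^{9-k}$.

Let $E$ be the event $\|N\|_\infty\le k\sqrt v$, and note that $k\sqrt v\le v$. For arbitrary $\lambda$, a coordinate with $|\lambda_x|>1/4$ satisfies $\lambda_xN_x\le4v\lambda_x^2$ on $E$. Hence
$$\mathbb E[e^{\lambda^\top N}1_E]\le e^{9v\|\lambda\|_2^2}\quad\text{for every }\lambda .$$
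So (4) applies to $N1_E$ with $\sigma=6\sqrt v$. With $u=\sqrt k$ and (3), it gives $\|\mathsf{LS}(N)\|_b1_E=\mathcal O(\sqrt{kvD})$. A union bound over times finishes the proof. ∎

Let $Z_{x,i}$ be $U_{x,i}$ minus the sum of its conditional mean increments, and put $\beta=k\sqrt{T/n}$. Lemma B.2 with $v=T/n$ gives $|Z_{x,i}|\le\beta$ with high probability.

**Lemma B.3 (Products).** *Consider a survey of a design satisfying (3). Fix $F\subset[k]$ of size $r\ge1$ and weights $w_x\in[-1,1]$. Except with probability $\mathcal O(kTne^{-k})$, at all times*
$$\Big\|\mathsf{LS}\Big(\big(w_x\textstyle\prod_{i\in F}Z_{x,i}\big)_x\Big)\Big\|_b\le(2\beta)^r\sqrt D .$$

*Proof.* Fix an arm and write $\Pi(Z)=\prod_{i\in F}Z_i$. The vector $Z'=Z(t-1)-m_t$ is $\mathcal G_t$-measurable. The function $\Pi$ is affine in each coordinate, and $C_t$ has at most one nonzero coordinate. Therefore
$$\Pi(Z(t))-\Pi(Z(t-1))=\nabla\Pi(Z')^\top(C_t-m_t)-\big[\Pi(Z'+m_t)-\Pi(Z')-\nabla\Pi(Z')^\top m_t\big].$$

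Work on the event that all $|Z_{x,i}|\le\beta$. The entries of $\nabla\Pi(Z')$ are then at most $(2\beta)^{r-1}$. Apply Lemma B.2 with weights $w_x\partial_i\Pi(Z')/(2\beta)^{r-1}$, clipped to $[-1,1]$. The clipping is inactive on our event. So the first terms contribute at most $(2\beta)^{r-1}\beta\sqrt D$ to the norm.

Since $|m_{t,i}|\le2/(nk)$, the bracket is at most $2(2\beta)^{r-2}/n^2$ in absolute value. Its sum over $T$ rounds is at most $(2\beta)^r/(2k^2n)$. By (3), the brackets contribute at most $(2\beta)^r\sqrt D/2$. ∎

**The good event.** Let $\mathcal E$ be the event that all of the following hold.

- Every design computed from an accurate model satisfies (3).
- All survey counters satisfy $|Z_{x,i}|\le\beta$ at all times.
- All clock and test counters stay within $k\sqrt T$ of their accumulated conditional means.
- In each survey of a design satisfying (3), Lemma B.3 holds for every nonempty $F$ and every weight vector
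$$w_x=(b_x/\bar b)^{|F|-1}1\{s_x\le s_y\},\qquad y\in\mathcal L,\quad \bar b=\max_{x\in\mathcal L}b_x .$$

These weights are fixed before the survey starts. The third item is Lemma B.2 with $v=T$. A union bound gives
$$\Pr(\mathcal E^c)\le\mathrm{poly}(d,T,k)\,(2/e)^k\le\delta/2 .$$
We work on $\mathcal E$ through Appendix E.

**Lemma B.4 (Sketch).** *Let the model be accurate and $W\le T\varepsilon$. Suppose that, at some time in the survey of its design, $\Phi=\phi/\tau$ is normalized for some $\tau\ge B/\varepsilon$. Then $V$ contains a vector $\theta_V$ with*
$$|(\theta_V-\theta^\star)^\top(x_0-x)|\le k^{-12}\omega_x\qquad\text{for all }x\in\mathcal X.\tag{5}$$
*If $\varepsilon\ge k^{12}W$, one may take $\theta_V=0$.*

*Proof.* The last statement is immediate. Assume $\varepsilon<k^{12}W$, so that $\bar b\le2k^{14}W$.

Take $\psi$ and $p(u)=\sum_{j=1}^kp_ju^j$ from Lemma A.1 with $s_0=x_0^\top\theta^\star$. The rescaled counters are
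$$\hat u_{x,i}:=\frac{nkb_xU_{x,i}}{\varepsilon\tau}=\psi(s_x)+\gamma b_x\frac{Z_{x,i}}\beta,\qquad \gamma=\frac{nk\beta}{\varepsilon\tau}\le\frac{k^{-15}}{\sqrt D}.\tag{6}$$
Write $\operatorname{avg}$ for an average over subsets of $[k]$, and define
$$y_x=\frac1{b_x}\sum_{j=1}^kp_j\operatorname*{avg}_{|F|=j}\prod_{i\in F}\hat u_{x,i},\qquad \theta_V=\mathsf{LS}(y)\in V .$$
Expanding the products gives the identity
$$y_x=\frac{p(\psi(s_x))}{b_x}+\sum_{r=1}^k\frac{p^{(r)}(\psi(s_x))}{r!}\,\gamma^rb_x^{r-1}\operatorname*{avg}_{|F|=r}\prod_{i\in F}\frac{Z_{x,i}}\beta .$$

Accuracy gives $|s_x|\le k^2b_x$. So the first term differs from $s_x/b_x=\theta^{\star\top}\xi_x$ by $\lesssim k^2e^{-k/H}$. The map $\mathsf{LS}$ sends $(\theta^{\star\top}\xi_x)_x$ to $\theta^\star$. By (3), the difference contributes $\lesssim\sqrt{Dn}\,k^2e^{-k/H}\le k^{-15}$ to $\|\theta_V-\theta^\star\|_b$.

The coefficient $p^{(r)}(\psi(s_x))/r!$ may depend on the noise, because the adversary is adaptive. However, summation by parts writes it as a combination of the fixed indicators $1\{s_x\le s_y\}$. By Lemma A.1(b), the absolute values of the coefficients in this combination sum to at most $W(H/W)^r$. On $\mathcal E$, term $r$ therefore contributes at most
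$$W(H/W)^r\gamma^r\bar b^{\,r-1}2^r\sqrt D\le2Hk^{-15}(4H/k)^{r-1}.$$
Summing gives $\|\theta_V-\theta^\star\|_b\lesssim k^{-15}$. Since $b_x\le k^2\omega_x$, this proves (5). ∎

## C Analysis of the Clock

**Lemma C.1 (Finding the clock).** *The clock search has regret at most $2\Lambda B$. If it finishes, the score difference of the clock is at least $W/\bar W$.*

*Proof.* View the survey as using the model $(0,W)$, which is accurate. Put $\alpha_t=W\mu_t'(x_0^\top\theta^\star)$ and $a(t)=\sum_{s\le t}\alpha_s$. By (1), $\alpha_t\le2\Lambda$, and the regret up to time $t$ is at most $\Lambda a(t)$.

Let $t_0$ be the first time at which $a(t_0)\ge B$, if there is one. From $t_0$ onward, Lemma B.4 applies with $\tau=a(t)/W$. Some arm then has $|\theta_V^\top(x_0-x)|\ge W/3$. So some spanner arm $y$ has $|\theta_V^\top(x_0-y)|\ge W/(6k)$, and (5) gives $|s_y|\ge W/(7k)$.

Suppose that no test has fired by time $t>t_0$. The period $(t_0,t]$ is a disjoint union of at most $2\log_2(2T)$ dyadic intervals. In each of them, the counter of such an arm $y$ has accumulated mean at most $3k\sqrt T$ in absolute value. Hence
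$$\frac1{7\Lambda k^3}\sum_{s\in\text{interval}}\alpha_s\le3k\sqrt T .$$
Thus $a(t)-a(t_0)\lesssim k^4\sqrt T$. It follows that $a\le2B$ throughout the search, including its last round. This proves the regret bound.

If the test of an arm $y$ fires, its accumulated mean has the sign of the counter and has size at least $k\sqrt T$. Therefore
$$k\sqrt T\le k^{-2}\Lambda\cdot2B\,|s_y|/W ,$$
which gives $|s_y|\ge W/\bar W$. ∎

For the rest of the analysis, rescale $\theta^\star$ and the arguments of the links so that the clock has score difference one. Then $1\le W\le\bar W$. The initial model $(0,\bar W)$ is accurate, and $W\le T\varepsilon$ in every phase.

**Lemma C.2 (Timed surveys).** *Under an accurate model, the conditional expected regrets of a timed survey sum to $\lesssim k^2B$, even if the horizon interrupts it. If the survey finishes, then $\Phi=\varepsilon\phi/B$ is normalized and*
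$$\big|\hat u_x-\Phi(x_0^\top\theta^\star)+\Phi(x^\top\theta^\star)\big|\le k^{-13}\omega_x\qquad(x\in\mathcal L).\tag{7}$$

*Proof.* Let $q$ be the difference of $\Phi$ across the clock pair. The clock counter has accumulated mean $qk^2\sqrt T/2$, which grows by at most 2 per round. On $\mathcal E$, we therefore have $q\le2$ throughout and $q\ge1/2$ at completion. By (1), $\Phi'\le2\Lambda$ throughout, and $\Phi$ is normalized at completion. Equation (6), which holds for any list, gives (7).

In each round,
$$\mathbb E[\Delta(X_t)\mid\mathcal G_t]\le\Delta(x_0)+\sum_{x\in\mathcal L}\frac{\varepsilon\Delta(x)}{nb_x}+\frac{\varepsilon W}{2\bar W}\le2k^2\varepsilon .$$
By (1), the total is at most $\Lambda\,\phi'(x_0^\top\theta^\star)\cdot2k^2\varepsilon\le4\Lambda^2k^2B$. ∎

## D Analysis of Resolve

Fix a phase with an accurate model. Take $\theta_V$ from Lemma B.4, with $\theta_V=0$ when $\varepsilon\ge k^{12}W$.

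Consider one iteration of Resolve. Let $\Phi$ be the normalized link of its survey, and take $\psi$ and $h$ from Lemma A.1 with $s_0=x_1^\top\theta^\star$.

Since $\hat u_{x_1}\le\hat u_{x_0}$, inequality (7) gives $\omega_{x_1}\le2\omega_{x_0}\le2k^2\varepsilon$. It also gives
$$|u_x-\psi(\theta^{\star\top}z_x)|\le k^{-13}(\omega_x+\omega_{x_1}).$$
Now $\theta^{\star\top}z_x=\omega_x-\omega_{x_1}$. The slope bounds on $\psi$ therefore imply, for $x\in\mathcal L$,
$$t_x\lesssim\omega_x,\qquad \omega_x+\omega_{x_1}\lesssim k^2t_x.\tag{8}$$
Together with (5), this yields
$$|u_x-\psi(\theta^{\star\top}z_x)|+|(\theta_V-\theta^\star)^\top z_x|\lesssim k^{-10}t_x.\tag{9}$$

**Lemma D.1 (Correctness).** *Every iteration has a candidate. If Resolve outputs $\hat c$, then $(\hat c,\varepsilon/2)$ is accurate.*

*Proof.* **1. A correct guess.** By (9) and the slope bounds on $\psi$, we have $\theta_V\in\mathcal C$. We claim that $\theta_V$ is feasible for some guess.

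If $\varepsilon\ge k^{12}W$, the zero guess works. Otherwise $\omega_x\le2k^{12}W$, so every $u_x$ is within $4W/k$ of $J$ and lies in $J'$. Then (9) gives $|\theta_V^\top z_x-h(u_x)|\lesssim k^{-10}t_x$. By Lemma A.1(a), truncating and rounding the Chebyshev series gives a guess with $|\tilde h(u_x)-h(u_x)|\le k^{-3}u_x$. This proves the claim.

Let $c^\circ$ be the candidate computed for this guess. The constraints defining the polytopes give
$$\theta_V-c^\circ\in4\Lambda k^{-2}\mathcal B,\qquad \mathcal C\subset4\Lambda\mathcal B.\tag{10}$$

**2. What the probes certify.** Suppose that no arm is appended. For every candidate $\hat c$, every $j$ and every $x\in\mathcal X$,
$$|v_j^\top z_x|\le8\Lambda(\hat c^\top z_x+2\varepsilon).$$
Put $f_{\hat c}(x)=\hat c^\top z_x+3\varepsilon$, which is thus at least $\varepsilon$. The spanner property gives
$$|v^\top z_x|\le16\Lambda k\,f_{\hat c}(x)\qquad(v\in\mathcal B,\ x\in\mathcal X).\tag{11}$$

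**3. The correct candidate.** Write $f=f_{c^\circ}$. By (10) and (11), $|(\theta_V-c^\circ)^\top z_x|\le f(x)/8$. By (5) and $\omega_{x_1}\le2k^2\varepsilon$, also $|(\theta^\star-\theta_V)^\top z_x|\le\omega_x/8$. Hence
$$|\Delta(x)-\Delta(x_1)+3\varepsilon-f(x)|\le\frac{f(x)+\omega_x}8\qquad(x\in\mathcal X).$$
At $x=x^\star$, this gives $\Delta(x_1)\le9\varepsilon/4$. So $\Delta(x)-\Delta(x_1)+3\varepsilon$ lies between $3\omega_x/4$ and $3\omega_x$. We conclude that $\omega_x/2\le f(x)\le4\omega_x$.

**4. All candidates.** By (10) and (11), any two candidates satisfy $f_{\hat c}\le(64\Lambda^2k+3)f_{\hat c'}$. Also $0\le\Delta_{\hat c}(x_1)\le2\varepsilon$, so
$$f_{\hat c}(x)/3\le\Delta_{\hat c}(x)+\varepsilon\le f_{\hat c}(x).$$
Thus $\Delta_{\hat c}+\varepsilon$ and $\Delta+\varepsilon$ agree up to a factor $\lesssim k$. Halving $\varepsilon$ changes their ratio by at most a factor of two, which leaves it in $[k^{-2},k^2]$. ∎

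**Lemma D.2 (Termination).** *Resolve appends fewer than $k^9$ arms.*

*Proof.* Divide the range of $\ln\omega_x$ into bins of length $k^{-8}$. There are at most $\ell k^8+1$ bins. They do not depend on the links, so they stay fixed across iterations. It suffices to show that fewer than $k^2$ additions land in an occupied bin.

If two listed arms $x,y$ share a bin, then (7) and (8) give $\rho(x,y)\lesssim k^{-8}\omega_x$ in every iteration. Every probe $\theta$ then satisfies
$$|\theta^\top(x-y)|\le(2\Lambda+k^2)\rho(x,y)\le k^{-5}\omega_x .$$

On the other hand, every probe satisfies $\theta^\top z_x\ge t_x/(8\Lambda)-\varepsilon$ on the current list. If it causes $y$ to be appended, then (8) gives, for each previously listed $x$,
$$\theta^\top(y-x)=\theta^\top z_x-\theta^\top z_y>t_x/(8\Lambda)\ge k^{-3}\omega_x .$$

Suppose that $k^2$ additions land in occupied bins. For the $i$th, let $\theta_i$ be the probe, $y$ the new arm, and $x$ an older arm in its bin. Let $a_i$ be the projection of $(y-x)/\omega_x$ onto $V$. We have shown that
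$$\theta_i^\top a_i\ge k^{-3},\qquad |\theta_i^\top a_j|\le k^{-5}\quad(j<i).$$
Moreover $\|a_i\|_2\le4\sqrt d/\varepsilon$. Probes lie in $5\Lambda\mathcal B$ and the list contains $0,e_1,\dots,e_d$, so (8) gives $\|\theta_i\|_2\le\Theta:=k\sqrt d\,T\varepsilon$.

On $V$, define $M_i=k^{-8}\Theta^{-2}\,\mathrm{Id}+\sum_{j<i}a_ja_j^\top$. Then $\|\theta_i\|_{M_i}^2\le2k^{-8}$. By Cauchy–Schwarz, $\|a_i\|_{M_i^{-1}}\ge1$, so each step at least doubles the determinant. Since $\dim V\le k$,
$$2^{k^2}\le(1+16k^{12}d^2T^2)^k ,$$
which contradicts the choice of $k$. ∎

## E Proof of the Regret Upper Bound

**Proof of Theorem 1.** On $\mathcal E$, the clock search costs at most $2\Lambda B$, and the first model is accurate. By Lemmas B.4, C.2, D.1 and D.2, every completed phase produces an accurate model.

There are at most $1+\log_2T$ phases, each with at most $k^9+1$ timed surveys. By Lemma C.2, their conditional expected regrets sum to $\lesssim k^{11}B$.

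In the final stage, the arm played has score gap at most $k^2\bar W/T$. All slopes are at most $2\Lambda/W\le2\Lambda$. So this stage costs at most $2\Lambda k^2\bar W\lesssim B$.

Each round has regret in $[0,2]$. By Azuma's inequality, with probability $1-\delta/2$, the regret in the timed surveys exceeds the sum of its conditional expectations by $\mathcal O(\sqrt{T\ell})$. Altogether, with probability at least $1-\delta$,
$$\mathbf{Regret}(T)\le k^{12}B=k^{34}\sqrt{dDT}.$$

Apart from the enumeration of guesses, the algorithm takes $\mathrm{poly}(d,T,k)$ steps. The number of guesses per iteration is at most
$$(3k^5)^{\lceil4H\ln k\rceil}=\exp\big(e^{\mathcal O(R)}\ln^2\ell\big)\le C(R)\,e^\ell .$$
Since $e^\ell=10dT/\delta$, the running time follows. ∎

## F Proof of the Regret Lower Bound

We use the symmetric shift of Anonymous (2026). The difficulty is to leave a flat region of the link, as in the burn-in bounds of Rajaraman et al. (2024).

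**Proof of Theorem 2.** Let $N=50Se^{S/2}\sqrt T/d$, so that $N\ge e^S$. Choose $\bar\nu$ with $\cosh\bar\nu=N$. Draw the shifts independently and uniformly from $\{\pm\bar\nu\}$. Let $\theta^\star=Sw/\sqrt d$, with $w$ uniform on $\{\pm1\}^d$.

Averaged over the shift, an arm with score $u$ gives a Bernoulli reward with mean
$$q(u)=\frac12+\frac{\sinh u}{2(N+\cosh u)} .$$
For $|u|\le S$, we have $q(u)\in[1/4,3/4]$ and
$$\frac{\cosh u}{8N}\le q'(u)=\frac{1+N\cosh u}{2(N+\cosh u)^2}\le\frac{\cosh u}N .$$

Let $E$ be the event that some played arm has $|u|>S/2$. Its probability is unchanged if scores are clipped to $[-S/2,S/2]$ before $q$ is applied, because the two experiments agree until $E$ occurs.

In the clipped experiment, flipping one coordinate of $w$ changes every mean by at most $2Se^{S/2}/(dN)$. The corresponding laws of the history $\mathcal H$ have KL divergence at most
$$\frac{16}3\,T\Big(\frac{2Se^{S/2}}{dN}\Big)^2\le\frac1{100}.$$
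The coordinates of $w$ are independent, so the mutual information satisfies
$$\mathrm I(w;\mathcal H)\le\sum_i\mathrm I(w_i;\mathcal H\mid w_{-i})\le d/100 .$$

If $w$ and $\mathcal H$ were independent, Hoeffding's inequality would bound the probability of $E$ by $2Te^{-d/8}\le e^{-d/16}$. Data processing therefore gives
$$\Pr(E)\le\frac{d/100+\ln2}{d/16}\le\frac12 ,$$
where we used that the range of $T$ forces $d\ge33$.

Outside $E$, every played arm has averaged reward gap at least
$$q(S)-q(S/2)\ge\frac{\sinh S-\sinh(S/2)}{8N}\ge\frac{e^S}{40N}.$$
The expected regret is thus at least
$$\frac{Te^S}{80N}=\frac{e^{S/2}}{4000S}\,d\sqrt T .$$
This expectation averages over $w$ and the shift sequence, so some deterministic choice of both attains it. ∎
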